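# The Minimax Error of Forecast A/B Tests in Multi-Item Multi-Period Inventory Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Switchback, item-level and pairwise experiments all give biased estimates when two demand forecasts are compared in a capacitated inventory system. We ask how accurate the best experiment can be. Our setting has $N$ items, $T$ periods, lost sales, zero lead time, one shared capacity, bounded quantities and exogenous forecasts. Demand is arbitrary and only sales are observed. The experimenter chooses one of the two forecasts for each item and period, possibly adaptively, and may use any estimator. For $N\ge4$ and $T\ge3$, the worst-case minimax mean squared error for the global treatment effect is of order
$$
N^{-2/3}T^{-1}+\min\{\gamma^2,T^{-1}\}+\omega^2,
$$
where $\gamma$ bounds the rate of stockout substitution and $\omega$ bounds the average stock carried above target. When $\gamma=\omega=0$, a new multiscale design attains this rate with an exactly unbiased estimator. Without substitution, and under no-overshoot and regularity conditions, we also give a formula for the minimax error of each individual pair of forecasts, up to constant factors and an additive term of order $1/(NT)$.

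## 1 Introduction

A retailer with a new demand forecast wants to know what it would earn by adopting that forecast for every item. The natural test feeds the new forecast to the replenishment system for some items and periods, and the old forecast for the rest. Such a test is hard to read. Items compete for space, stock carries over between periods, and demand above the stock level is never recorded.

Chen, Bai, Zheng and Si (2025) formulated this problem and studied three designs: switchbacks (SW), item-level randomization (IR) and pairwise randomization (PR). Assuming uniform demand and no inventory overshoot, they characterized the bias of the inverse-probability-weighted estimator under each design. Their results help a practitioner choose among the three. They leave open whether the bias can be removed, which design is best, and how much precision a large assortment can buy.

The answers turn on a conflict between two kinds of information. To learn what the new forecast would sell, some items must be stocked at least as high as it would stock them. We call these items *probes*. Using $k$ probes gives sampling variance of order $1/k$. But the probes push up to $k$ units of other stock out of the warehouse. This hides up to $k/N$ of the old forecast's sales per item. The two errors balance at $k=N^{2/3}$, with squared error $N^{-2/3}$.

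With a fixed number of probes, the hidden sales cause a bias that does not average out over time. We remove it by drawing the number of probes at random from a geometric range of scales.

We make three contributions.

1. **The minimax rate.** We determine the worst-case error of forecast experiments up to universal constants, allowing both substitution and overshoot (Theorems 1 and 2). When neither is present, our *multiscale probe* (MP) design is exactly unbiased and has the optimal variance, of order $N^{-2/3}T^{-1}$. When overshoot is unrestricted, no design is uniformly consistent.

2. **The optimal design for given forecasts.** Suppose there is no substitution or overshoot, and each item's response to the capacity multiplier has comparable slopes across its range. Under a mild condition on known demand floors, an explicit index of the two forecasts then determines the minimax error, up to constants and an additive $O(1/(NT))$ (Theorem 3). An exactly unbiased, nonadaptive design attains it.

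3. **Comparison with existing designs.** On a simple system, SW has error at least of order $1/T$ whatever the estimator. On the same system, IR and PR with a fixed treatment probability have constant error unless $T$ is exponentially large (Proposition 2).

Section 2 states the model, Section 3 constructs the MP design, and Section 4 presents the minimax results. Section 5 draws practical conclusions. All proofs are in the appendices.

### 1.1 Related Works

**Experiments under interference.** The closest work is Chen et al. (2025), whose model and assignment matrices we adopt. Carryover is studied by Bojinov et al. (2023) and Farias et al. (2022). Interference through prices or allocation mechanisms is studied by Munro et al. (2021), Bright et al. (2024) and Munro (2025). Budget-split designs give each arm its own share of the resource (Basse et al., 2016; Liu et al., 2020). They change the allocation system, whereas we change only its inputs. Our lower bounds do not apply to experiments that override the allocation.

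**Design-based minimax theory.** Recent papers optimize over both designs and estimators, without interference (Sudijono et al., 2026) and on networks (Kandiros et al., 2026; Karwa and Airoldi, 2026). In our problem every item can affect every other, so the useful structure comes from censoring and the capacity constraint.

**Censored demand.** It is well known that sales at a high stock level reveal sales at every lower level; see, for example, Zhang et al. (2020) and Amiri et al. (2026). The limits of censored data for inventory decisions and valuation are examined by Hssaine and Sinclair (2024), Kumar and Mouchtaki (2026) and Qin et al. (2026). Here, uncensoring one item censors the others.

**Borrowed tools.** Random treatment fractions appear in saturation designs (Baird et al., 2018). Removing bias by a randomized telescoping sum is due to McLeish (2011) and Rhee and Glynn (2015). We also use dependent rounding (Deville and Tillé, 1998; Srinivasan, 2001) and two-point lower bounds (Tsybakov, 2009).

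## 2 Model Formulation

### 2.1 System Dynamics

There are $N$ items, $T$ periods and a shared capacity $B$. Item $n$ has selling price $b_n$, ordering cost $c_n<b_n$ and holding cost $h_n\ge0$. Put $m_n=b_n-c_n$ and $M_n=m_n+h_n$. We choose units so that $M_n\le1$ and all stock targets and demands lie in $[0,1]$.

Arm $w\in\{0,1\}$ (control or treatment) supplies a target curve $q_{n,t}(w,\lambda)$, fixed in advance. The curve is continuous and nonincreasing in the capacity multiplier $\lambda\ge0$, and it vanishes for large $\lambda$. Given opening inventory $\mathbf I_t$ and assignment $\mathbf W_t\in\{0,1\}^N$, the stock after ordering is
$$
S_{n,t}=\max\{I_{n,t},\,q_{n,t}(W_{n,t},\lambda_t)\},\tag{1}
$$
where $\lambda_t$ is the smallest nonnegative multiplier for which $\sum_nS_{n,t}\le B$. We denote this stock vector by $\mathbf S_t(\mathbf I_t,\mathbf W_t)$. We write $\mathbf S^\circ_t(\mathbf w)=\mathbf S_t(\mathbf 0,\mathbf w)$ for the allocation of an empty warehouse.

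The myopic policy of Chen et al. takes $q_{n,t}$ to be the $(m_n-\lambda)/M_n$ quantile of the forecast distribution. Its jump at $\lambda=m_n$ can be filled by stretching the multiplier axis, which amounts to fixing a tie-breaking rule.

Primary demands $D_{n,t}$ are arbitrary unknown numbers. An unknown fraction $\Pi_t(l,n)\ge0$ of the unmet demand for item $l$ tries item $n$. At stock vector $\mathbf s$, sales are therefore
$$
Y_{n,t}(\mathbf s)=\min\Big\{s_n,\ D_{n,t}+\sum_l\Pi_t(l,n)(D_{l,t}-s_l)^+\Big\}.
$$
This is a fluid version of the substitution in the trace-driven study of Chen et al. Inventory starts at zero and evolves as $\mathbf I_{t+1}=\mathbf S_t-\mathbf Y_t(\mathbf S_t)$. Terminal stock is salvaged at cost.

Total orders equal total sales plus terminal stock. Hence the average profit per item and period is $T^{-1}\sum_tV_t(\mathbf S_t)$, where
$$
V_t(\mathbf s)=\frac1N\sum_n\big(M_nY_{n,t}(\mathbf s)-h_ns_n\big)\in[-1,1].\tag{2}
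$$
This accounting identity is classical (Veinott, 1965) and is also used by Chen et al.

### 2.2 Substitution and Overshoot

The costs, capacity and target curves form the *system*, which is known. The demands and substitution matrices form the *environment*, which is not.

An environment has *substitution at most* $\gamma\in[0,1]$ if every row of every $\Pi_t$ sums to at most $\gamma$. It has *overshoot at most* $\omega\in[0,1]$ if, along every assignment path,
$$
\frac1{NT}\sum_{n,t}\big(I_{n,t}-S^\circ_{n,t}(w\mathbf 1)\big)^+\le\omega,\qquad w=0,1.\tag{3}
$$
The theory of Chen et al. concerns $\gamma=\omega=0$. Taking $\gamma=\omega=1$ allows unlimited overshoot and full substitution.

## 3 Treatment Effect Estimator and Experimental Designs

**Global treatment effect.** The GTE is the average profit when all items are treated in all periods, minus the average profit when none is. Both are evaluated in the same fixed environment. Expectations below are over the experimenter's randomization.

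**Experimental design.** A design chooses each $\mathbf W_t$ using the system, past observations and external randomness. The experimenter observes stocks and sales. An estimator is any function of these data and the randomness. SW, IR and PR randomize by period, by item and by item–period cell, respectively.

**Corrected switchback.** Draw independent fair bits $Z_t$, set $\mathbf W_t=Z_t\mathbf 1$, and report $\frac2T\sum_t(2Z_t-1)V_t(\mathbf S_t)$. Using (2) in place of cash profit stops one period from paying for the next period's stock.

**Multiscale probe design.** Fix a period and its opening inventory, and drop the index $t$. Let $\tilde q_n=\max\{I_n,q_n\}$. Write $\lambda(A)$ and $\mathbf S(A)$ for the multiplier and stock when the set $A$ is treated. Put $\mathbf S^0=\mathbf S(\emptyset)$, $\mathbf S^1=\mathbf S([N])$ and $\lambda_1=\lambda([N])$.

We assume $\lambda(\emptyset)\le\lambda_1$. Otherwise, swap the arm labels for this period and reverse the sign of its estimate. Define
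$$
d_n=\tilde q_n(1,\lambda_1)-\tilde q_n(0,\lambda_1),\qquad P=\sum_nd_n^+,\qquad \underline s_n=S^1_n-d_n^+ .
$$
Let $J=\lfloor\frac23\log_2N\rfloor$ and $k_j=2^{J-j}$ for $j=0,\dots,J$. Call level $j$ *open* if $k_jP\ge2N$ and *closed* otherwise. Level $J$ is always closed.

1. For each open level, form a set $A_j$ from two parts:
   - the $k_j$ items with the most negative $d_n$, or all items with $d_n<0$ if there are fewer;
   - a sample of the items with $d_n>0$, drawn by Lemma 2 with weights $d_n$ and inclusion probability $\pi_j=k_j/(2N)$.

   For each closed level, set $A_j=\emptyset$.
2. Add a level $*$ with $A_*=[N]$ and $\pi_*=1$.
3. Independently draw a level $i$. Level $*$ has probability $p_*=N^{-2/3}/2$. The other levels share the remaining probability, with $p_j\propto2^{-3j/2}$.
4. Treat the set $A_i$.

**Estimator.** Let $F_n(s)=M_n\min\{s,D_n\}/N$ and $F(\mathbf s)=\sum_nF_n(s_n)$. Without substitution, $F_n(s)$ can be computed for every $s$ up to the realized stock by replacing $D_n$ with observed sales. We make the same replacement when there is substitution.

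Let $\mathcal O$ consist of the open levels and $*$, and let $p_{\mathcal O}$ be its probability. Put $v^j_n=\min_{j\le l\le J}S_n(A_l)$ and $\mathbf v^{-1}=\mathbf v^0$. Then $\mathbf v^0\le\dots\le\mathbf v^J=\mathbf S^0$. Define
$$
\widehat F^1=F(\underline{\mathbf s})+\frac{1\{i\in\mathcal O\}}{p_{\mathcal O}\,\pi_i}\sum_{n\in A_i}\big(F_n(S^1_n)-F_n(\underline s_n)\big),\tag{4}
$$
$$
\widehat F^0=1\{i\ne*\}\left(\frac{F(\mathbf v^0)}{1-p_*}+\frac{F(\mathbf v^i)-F(\mathbf v^{i-1})}{p_i}\right).\tag{5}
$$
The estimate $\widehat{\mathrm{GTE}}^{MP}$ is the average over periods of $\widehat F^1-\widehat F^0-\frac1N\sum_nh_n(S^1_n-S^0_n)$.

Formula (4) extrapolates from the probes. Formula (5) uses the rarer periods with few probes to recover the sales hidden in periods with many.

Throughout, $c$ and $C$ denote positive universal constants.

**Proposition 1 (One period).** *For every system and feasible opening inventory, (4) and (5) evaluate each $F_n$ only at points at or below the realized stock of item $n$. For every fixed nonnegative demand vector and $w\in\{0,1\}$,*
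$$
\mathbb E\widehat F^w=F(\mathbf S^w),\qquad \operatorname{Var}\widehat F^w\le CN^{-2/3}.
$$

## 4 Minimax Analysis under Different Operating Conditions

Table 1 summarizes the results. MSE stands for mean squared error.

| Setting | Order of minimax MSE | Attained by |
|---|---|---|
| $\gamma=\omega=0$, worst system | $N^{-2/3}T^{-1}$ | MP, unbiased |
| General $\gamma,\omega$, worst system | $N^{-2/3}T^{-1}+\min\{\gamma^2,T^{-1}\}+\omega^2$ | MP or corrected SW |
| A given system, as in Theorem 3 | $\bar\Psi/T$, up to an additive $O(1/(NT))$ | Tuned MP, unbiased |

*Table 1. Minimax errors over all adaptive designs and all estimators.*

### 4.1 The Worst-Case Rate

**Theorem 1 (Upper bounds).** *Consider any system, and any environment with substitution at most $\gamma$ and overshoot at most $\omega$.*

*(a) The MP estimator has MSE at most $C(N^{-2/3}T^{-1}+\gamma^2+\omega^2)$. It is exactly unbiased if $\gamma=\omega=0$.*

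*(b) The corrected switchback has MSE at most $C(T^{-1}+\omega^2)$. It is exactly unbiased if $\omega=0$.*

Neither procedure needs to know $\gamma$ or $\omega$. To state the converse, define
$$
\mathcal R(N,T,\gamma,\omega)=\sup_{\text{system}}\ \inf_{\text{design, estimator}}\ \sup_{\text{environment}}\ \mathbb E\big(\widehat{\mathrm{GTE}}-\mathrm{GTE}\big)^2.
$$
The inner supremum is over environments with substitution at most $\gamma$ and overshoot at most $\omega$.

**Theorem 2 (Minimax rate).** *For all $N\ge4$, $T\ge3$ and $\gamma,\omega\in[0,1]$, up to universal constant factors,*
$$
\mathcal R(N,T,\gamma,\omega)\asymp\frac1{N^{2/3}T}+\min\Big\{\gamma^2,\frac1T\Big\}+\omega^2 .
$$

Each term has its own cause. The first is the conflict between probes and displaced stock. The second arises because substituted sales can be confused with a common demand shock. The third arises because stock bought early can block the allocations needed to learn later. In particular, some restriction on overshoot, such as that of Chen et al., is necessary for uniform consistency.

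The first two terms already appear in a very simple system.

**Example 1 (Upgrading half of the assortment).** Let $N$ be even, $B=N/2$, $c_n=0$ and $b_n=h_n=1/2$. In every period, let
$$
q_n(w,\lambda)=(1/2+\delta_nw-\lambda)^+ .
$$
Half of the items are *upgraded*, with $\delta_n=1/4$. The rest are *unchanged*, with $\delta_n=0$. Over the multipliers that occur, these are the newsvendor targets of uniform forecasts.

Treating a fraction $p$ of the upgraded items gives $\lambda=p/8$. Global control stocks every item at $1/2$. Global treatment stocks upgraded items at $5/8$ and unchanged items at $3/8$. If every demand is at least $3/8$, leftover stock never exceeds any target.

**Proposition 2 (Standard designs).** *In Example 1, consider environments with no substitution and demands in $[3/8,1]$. For every estimator, the worst-case MSE is at least $1/(1024T)$ under any switchback design. Under IR or PR with treatment probability $p$, it is at least $(p/64)^2(1-Te^{-Np^2/4})$.*

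On this system, MP therefore improves on every switchback by a factor of order $N^{2/3}$.

### 4.2 The Optimal Design for a Given Pair of Forecasts

Many pairs of forecasts are easier to compare than those in Example 1. In this subsection there is no substitution, and we make two assumptions.

**Assumption 1 (No overshoot).** *There are known floors $\underline D_{n,t}\ge0$ such that $D_{n,t}\ge\underline D_{n,t}$. For all $t<T$ and all assignments $\mathbf w,\mathbf w'$,*
$$
S^\circ_{n,t}(\mathbf w)-S^\circ_{n,t+1}(\mathbf w')\le\underline D_{n,t}.
$$

This is the no-overshoot condition of Chen et al. By induction and Lemma 1(b), it gives $\mathbf S_t=\mathbf S^\circ_t(\mathbf W_t)$. Let $\underline\lambda_t$ and $\bar\lambda_t$ be the smallest and largest multipliers over all assignments in period $t$.

**Assumption 2 (Comparable slopes).** *There are $\kappa\ge1$ and $\beta_{n,t}>0$ such that, for both arms and all $\underline\lambda_t\le\lambda\le\lambda'\le\bar\lambda_t$,*
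$$
\beta_{n,t}(\lambda'-\lambda)\le q_{n,t}(w,\lambda)-q_{n,t}(w,\lambda')\le\kappa\beta_{n,t}(\lambda'-\lambda).
$$

The affine targets of Chen et al. have $\kappa=1$. The assumption also allows the two forecasts to differ in spread and shape.

Fix a period and drop $t$. Let $\underline S_n\le\bar S_n$ be the two targets of item $n$ at multiplier $\underline\lambda$. Let $L_n\le U_n$ be its stocks under the two global assignments. Define:

- the *forecast gap* $\delta_n=\bar S_n-\underline S_n$;
- the *free space* $\sigma=B-\sum_n\underline S_n\ge0$;
- the *rationing share* $\rho_n=\beta_n/\sum_l\beta_l$;
- the *cushion* $e_n=\bar S_n-U_n\ge0$;
- the length $g_n=(U_n-\max\{L_n,\underline S_n\})^+$ of the part of $[L_n,U_n]$ that only the higher forecast can reveal.

The index of the period is
$$
\Psi=\inf_{x>0}\Big\{H(x)^2+\frac{\Gamma^2}{\sigma+x}\Big\},\tag{6}
$$
where
$$
H(x)=\frac1N\sum_nM_n(\rho_nx-e_n)^+,\qquad \Gamma=\frac1N\sum_nM_ng_n\sqrt{\delta_n}.
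$$
Here $x$ is the stock displaced by the probes and $H(x)$ measures the profit that this hides. The term $\Gamma^2/(\sigma+x)$ is the sampling error when the probes have space $\sigma+x$. The index does not depend on demand.

Let $\bar\Psi$ be the average of $\Psi$ over periods. Let $\mathcal R^*$ be the minimax MSE of the given system over demands $D_{n,t}\in[\underline D_{n,t},1]$.

**Theorem 3 (Optimality for each system).** *Suppose there is no substitution and Assumptions 1 and 2 hold.*

*(a) The tuned MP design of Appendix B.1 randomizes independently across periods. Its estimator is exactly unbiased, with variance at most*
$$
C_\kappa\Big(\frac{\bar\Psi}T+\frac1{NT}\Big),
$$
*where $C_\kappa$ depends only on $\kappa$.*

*(b) If also $\underline D_{n,t}\le L_{n,t}$ for all $n,t$, then*
$$
\mathcal R^*\ge\frac{\bar\Psi}{2048\,\kappa T}-\frac1{8NT}.
$$

Under these conditions, $\mathcal R^*+1/(NT)$ and $(\bar\Psi+1/N)/T$ agree up to factors depending only on $\kappa$. At this resolution, neither adaptivity nor bias helps. The condition in (b) says that the known floors do not already determine part of the sales difference between the arms.

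The theorem shows that the usual rate $O(1/(NT))$ is attainable exactly when $\bar\Psi=O(1/N)$. Two such cases follow.

**Corollary 1 (Parametric cases).** *Under Assumptions 1 and 2, a period has $\Psi\le\kappa\chi/N$ if either of the following holds for some $\chi\ge1$.*

*(a) Treatment raises every target, both curves of item $n$ have slope $-\beta_n$ on $[\underline\lambda,\bar\lambda]$, and $\max_n\delta_n/\beta_n\le\chi\min_n\delta_n/\beta_n$.*

*(b) The items whose targets treatment raises at $\underline\lambda$, and those whose targets it lowers, each account for at least a fraction $1/\chi$ of $\sum_n\delta_n$.*

Case (a) contains Scenario 1 of Chen et al., with $\chi=\max_nM_n/\min_nM_n$. Case (b) describes revisions in both directions, which are typical of their Scenario 2. Example 1 is harder because all revisions point the same way while many items receive none.

**Remark 1 (Random demand).** Chen et al. average the GTE over demand. Our unbiasedness statements carry over to that estimand whenever demand is independent of the design's randomization. If, in the setting of Theorem 3, demands are also independent across items and periods, the fixed-demand GTE has variance at most $1/(4NT)$. Fixed demands are a special case of independent ones. Theorem 3 therefore also holds for the averaged GTE under independent demands with unknown laws.

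## 5 Conclusion

We have determined, up to constants, the worst-case accuracy of forecast experiments in a capacitated lost-sales system. The results suggest three recommendations.

- **Use multiscale probes when substitution and overshoot are small relative to $T^{-1/2}$.** When the conditions of Theorem 3 hold, the index (6) tunes the design from the forecasts alone.
- **Use corrected switchbacks otherwise.** They are rate-optimal in the worst case once $\max\{\gamma,\omega\}$ is at least of order $T^{-1/2}$.
- **Check overshoot first.** Its worst-case contribution does not shrink with more items or more periods.

We have not optimized the constants or tested the designs on data. Positive lead times, several overlapping capacities, and forecasts retrained during the experiment are outside our results.

## Appendix A. Proofs for Sections 3 and 4.1

### A.1 Auxiliary Lemmas

By continuity, total stock equals $B$ whenever the multiplier is positive.

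**Lemma 1 (Displacement).** *In any period:*

*(a) for every treated set $A$, $\ \sum_n(S^0_n-S_n(A))^+\le|A|$;*

*(b) for every assignment $\mathbf w$, $\ \|\mathbf S(\mathbf I,\mathbf w)-\mathbf S^\circ(\mathbf w)\|_1\le2\sum_n(I_n-S^\circ_n(\mathbf w))^+$.*

*Proof.* (a) If $\lambda(A)\le\lambda(\emptyset)$, only items in $A$ can lose stock. Otherwise the warehouse is full under $A$, so total losses are at most total gains. In that case only items in $A$ can gain.

(b) Opening inventory cannot lower the multiplier, so $S_n\le\max\{I_n,S^\circ_n\}$. Total gains are thus at most $\sum_n(I_n-S^\circ_n)^+$. If the new multiplier is zero, no item loses stock. If it is positive, the warehouse is full and total losses are at most total gains. ∎

**Lemma 2 (Dependent rounding).** *Given probabilities $\pi_n\in(0,1]$ and weights $a_n\in[0,1]$, there is a random binary vector $\mathbf z$ with $\mathbb Ez_n=\pi_n$, nonpositive pairwise covariances, and $\sum_na_nz_n\le\sum_na_n\pi_n+1$ surely. For all real $\phi_n$,*
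$$
\operatorname{Var}\Big(\sum_n\frac{z_n\phi_n}{\pi_n}\Big)\le2\sum_n\phi_n^2\Big(\frac1{\pi_n}-1\Big).
$$

*Proof.* Start at $\boldsymbol\pi$ and round the zero-weight coordinates independently. While two coordinates $l,n$ are fractional, move them along the direction $\pm(a_n,-a_l)$ until one becomes integral. Choose the sign at random so that the step has mean zero. Round the last fractional coordinate, if any, without changing its mean.

Each coordinate is a martingale, and each product of two distinct coordinates is a supermartingale. The weighted sum changes only in the last step, by at most one. For the variance bound, treat positive and negative $\phi_n$ separately. ∎

The *overlap* of two probability laws is one minus their total variation distance.

**Lemma 3 (Lower-bound tools).**

*(a) Suppose two hypotheses have estimands $2\Delta$ apart, and their data laws have overlap at least $r$. Then every estimator has average MSE at least $r\Delta^2$.*

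*(b) Suppose there is no substitution and Assumption 1 holds, so that $\mathrm{GTE}=T^{-1}\sum_t\tau_t$ with $\tau_t$ depending only on $\mathbf D_t$. Give the $\mathbf D_t$ independent priors. Suppose that under every fixed assignment, the Bayes risk for $\tau_t$ from period-$t$ sales is at least $r_t$. Then the minimax MSE is at least $T^{-2}\sum_tr_t$.*

*Proof.* (a) Integrate $(y-\Delta)^2+(y+\Delta)^2\ge2\Delta^2$ against the smaller of the two densities.

(b) Condition on the design's randomness. The likelihood of the data is a product over periods of the indicators that $\mathbf D_t$ is consistent with the observed sales. Hence the posterior is a product, and the posterior variances of the $\tau_t$ add. Since $\mathbf W_t$ is independent of $\mathbf D_t$, the expected posterior variance of $\tau_t$ is at least $r_t$. ∎

### A.2 Proof of Proposition 1

*Step 1: Observability.* Let $Q=\sum_n(-d_n)^+$. At an open level, the first part of $A_j$ contributes at most $-k_jQ/N$ to $\sum_{n\in A_j}d_n$. The second part contributes at most $k_jP/(2N)+1\le k_jP/N$. The total request under $A_j$ at multiplier $\lambda_1$ is therefore at most
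$$
\sum_n\tilde q_n(0,\lambda_1)+\frac{k_j}N(P-Q)
=\Big(1-\frac{k_j}N\Big)\sum_n\tilde q_n(0,\lambda_1)+\frac{k_j}N\sum_n\tilde q_n(1,\lambda_1)\le B.
$$
The last step uses $\lambda(\emptyset)\le\lambda_1$.

Thus $\lambda(A_i)\le\lambda_1$ at every level, including the closed levels and $*$. It follows that $\mathbf S(A_i)\ge\underline{\mathbf s}$, and that $S_n(A_i)\ge S^1_n$ for $n\in A_i$. For $i\ne*$, we also have $\mathbf v^0\le\mathbf v^{i-1}\le\mathbf v^i\le\mathbf S(A_i)$. This proves the first claim.

Below we use
$$
\tfrac14\,2^{-3j/2}\le p_j\le2^{-3j/2},\qquad \tfrac12N^{2/3}<k_0\le N^{2/3}.
$$

*Step 2: The control estimate.* Conditional on the sets $A_j$, the mean of (5) telescopes to $F(\mathbf v^J)=F(\mathbf S^0)$. For $j\ge1$,
$$
v^j_n-v^{j-1}_n=(v^j_n-S_n(A_{j-1}))^+\le(S^0_n-S_n(A_{j-1}))^+ .
$$
By Lemma 1(a), $0\le F(\mathbf v^j)-F(\mathbf v^{j-1})\le|A_{j-1}|/N$.

The size of $A_j$ has mean at most $3k_j/2$ and variance at most $k_j/2$, so $\mathbb E|A_j|^2\le3k_j^2$. Since $0\le F\le1$,
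$$
\operatorname{Var}\widehat F^0\le\frac{2p_*}{1-p_*}+\sum_{j=1}^J\frac{6k_{j-1}^2}{N^2p_j}
\le Cp_*+\frac{Ck_0^2}{N^2}\sum_{j\ge1}2^{-j/2}\le CN^{-2/3}.
$$

*Step 3: The treatment estimate.* Let $\Delta=F(\mathbf S^1)-F(\underline{\mathbf s})$, so that $0\le\Delta\le P/N\le1$. The summands in (4) vanish unless $d_n>0$, and each is at most $1/N$. At an open level $j$, their sum divided by $\pi_j$ has mean $\Delta$ and, by Lemma 2, variance at most $4/k_j$. At level $*$ the sum equals $\Delta$. Hence (4) is unbiased, and
$$
\operatorname{Var}\widehat F^1\le\Delta^2\,\frac{1-p_{\mathcal O}}{p_{\mathcal O}}+\frac1{p_{\mathcal O}^2}\sum_{j\text{ open}}\frac{4p_j}{k_j}.
$$
At a closed level $j$, we have $\Delta<2/k_j$.

If level $0$ is closed, then all levels $0,\dots,J$ are closed. The variance is then at most $4/(k_0^2p_*)\le CN^{-2/3}$.

Otherwise $p_{\mathcal O}\ge1/4$, and $\Delta^2(1-p_{\mathcal O})\le\sum_{j\text{ closed}}2p_j/k_j$. The variance is then at most
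$$
C\sum_j\frac{p_j}{k_j}\le\frac C{k_0}\sum_j2^{-j/2}\le CN^{-2/3}.\qquad∎
$$

### A.3 Proof of Theorem 1

*Step 1: Overshoot.* The rows of $\Pi_t$ sum to at most one, so $|V_t(\mathbf s)-V_t(\mathbf s')|\le3\|\mathbf s-\mathbf s'\|_1/N$. By Lemma 1(b) and (3), along every assignment path and for $w=0,1$,
$$
\Big|\frac1T\sum_tV_t\big(\mathbf S_t(\mathbf I_t,w\mathbf 1)\big)-\frac1T\sum_tV_t\big(\mathbf S^\circ_t(w\mathbf 1)\big)\Big|\le6\omega.
$$
Let $\mathbf S^w_t=\mathbf S_t(\mathbf I_t,w\mathbf 1)$ along the experiment's path, and put
$$
\tilde\tau=\frac1T\sum_t\big(V_t(\mathbf S^1_t)-V_t(\mathbf S^0_t)\big).
$$
Applying the bound to that path and to the two global paths gives $|\tilde\tau-\mathrm{GTE}|\le24\omega$.

*Step 2: Switchbacks.* Given the past, $2(2Z_t-1)V_t(\mathbf S_t)$ has mean $V_t(\mathbf S^1_t)-V_t(\mathbf S^0_t)$ and variance at most $4$. The estimator minus $\tilde\tau$ is thus an average of martingale differences. This proves (b).

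*Step 3: MP.* Let $\bar D_{n,t}=D_{n,t}+\sum_l\Pi_t(l,n)$. Demand including substitution always lies between $D_{n,t}$ and $\bar D_{n,t}$, and $\sum_n(\bar D_{n,t}-D_{n,t})\le\gamma N$.

For a fixed demand array $\mathbf D'$, let $\xi^w(\mathbf D')$ be the average over periods of $\widehat F^w_t-F_t(\mathbf S^w_t)$, with every $F$ evaluated at $\mathbf D'$. By Proposition 1, this is an average of martingale differences. It has mean zero and second moment at most $CN^{-2/3}T^{-1}$.

Both (4) and (5) are nonnegative combinations of increments $F_n(s')-F_n(s)$ with $s'\ge s$. They are therefore nondecreasing in demand. So the estimate computed from sales lies between its values at $\mathbf D$ and at $\bar{\mathbf D}$. Its target $N^{-1}\sum_nM_nY_{n,t}(\mathbf S^w_t)$ lies between the two corresponding values of $F_t(\mathbf S^w_t)$, which differ by at most $\gamma$.

The average error for arm $w$ thus lies between $\xi^w(\mathbf D)-\gamma$ and $\xi^w(\bar{\mathbf D})+\gamma$. Together with Step 1, this gives the MSE bound. If $\gamma=\omega=0$, the total error is $\xi^1(\mathbf D)-\xi^0(\mathbf D)$, which has mean zero. ∎

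### A.4 Proof of Theorem 2

For the upper bound, use MP if $\gamma^2\le1/T$ and the corrected switchback otherwise.

For the lower bound, it suffices to obtain each term separately. We may assume that $4$ divides $N$, since adding up to three items that are never stocked changes the risk by a bounded factor.

*The term $N^{-2/3}T^{-1}$.* Example 1 satisfies the hypotheses of Theorem 3(b), which is proved independently in Appendix B.2. Here $\kappa=1$, $\underline D_{n,t}=3/8$, $\sigma=0$ and $\rho_n=1/N$. Upgraded items have $g_n=1/8$, and unchanged items have $g_n=e_n=0$.

Hence $\Gamma=1/32$ and $H(x)\ge x/(2N)$, so $\Psi\ge cN^{-2/3}$. Theorem 3(b) gives the claim when $N$ exceeds a universal constant.

For smaller $N$, use two independent fair bits in each period. One sets all upgraded demands to $1/2$ or $5/8$. The other sets all unchanged demands to $1/2-1/(4N)$ or $1/2$. If no upgraded item is treated, the first bit is unobserved. Otherwise $\lambda\ge1/(4N)$ and the second is unobserved. Lemma 3(b) gives risk at least $c/(N^2T)$, which suffices for bounded $N$.

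*The term $\min\{\gamma^2,T^{-1}\}$.* Use the system of Example 1, and split the unchanged items into equal groups $G$ and $G'$. Set the demands as follows:

- upgraded items have demand $1$;
- items in $G$ have demand $1/2$;
- items in $G'$ have a common demand $\zeta_t$.

The $\zeta_t$ are independent. Their density is fixed, is supported on $[1/8,1/4]$, and has a square root that is Lipschitz on $\mathbb R$. Each item of $G$ sends a fraction $\theta\le\gamma$ of its unmet demand to a distinct item of $G'$. There is no other substitution.

Leftover stock is at most $3/8$, so there is no overshoot. Items in $G'$ sell $\zeta_t+\theta\lambda_t\le3/8$. Given the assignment, all other sales are known. The GTE equals a constant plus $\theta/32$, whatever the $\zeta_t$.

The Hellinger affinity between the density and its shift by $u$ is at least $1-C_1u^2$, for a constant $C_1$. Compare $\theta=0$ with $\theta=\min\{\gamma,(2C_1T)^{-1/2}\}$. The design uses the same assignment rule under both hypotheses. Integrating out the periods from last to first shows that the two data laws have affinity at least $(1-C_1\theta^2)^T\ge1/2$.

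Overlap is at least half the squared affinity, so it is at least $1/8$. Lemma 3(a) gives risk at least $(\theta/64)^2/8$.

*The term $\omega^2$.* First let $\omega=1$. Take four equal groups $G_1,\dots,G_4$, with $B=N/4$, $c_n=0$, $b_n=h_n=1/2$ and no substitution. Each item contributes $Y-S/2$ to the sum in (2). The target curve is $(1-2\lambda)^+$ in the following cases, and zero otherwise:

- $G_1$ in period 1, under treatment only;
- $G_2$ and $G_3$ in period 2, under both arms;
- $G_4$ in period 3, under both arms.

In period 2, items of $G_1$ have demand $1$ and items of $G_2$ have demand $u\in\{1/4,1/2\}$. In period 3, items of $G_4$ have demand $v\in\{3/4,1\}$. All other demands are zero.

Let $p$ be the treated fraction of $G_1$ in period 1. In period 2, items of $G_2$ and $G_3$ receive $(1-p)/2$. Group $G_3$ keeps this stock, so in period 3 items of $G_4$ receive at most $(1+p)/2$. Hence the data do not depend on $u$ if $p\ge1/2$, and do not depend on $v$ if $p\le1/2$.

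Start from $(u,v)=(1/2,1)$ and consider two changes.

- *Lowering $u$* leaves global treatment unaffected. Under global control, each item of $G_2$ loses $1/4$ in period 2 and $1/8$ in every later period. Each item of $G_4$ loses $1/8$ in period 3. The GTE changes by $(T+1)/(32T)$.
- *Lowering $v$* leaves global control unaffected. Under global treatment, each item of $G_4$ loses $1/4$ in period 3 and $1/8$ in every later period. The GTE changes by $(T-1)/(32T)$.

Both changes are at least $1/48$ in absolute value. The fraction $p$ is chosen before any data arrive. One of the events $p\ge1/2$ and $p\le1/2$ has probability at least $1/2$, so the corresponding change has overlap at least $1/2$. Lemma 3(a) gives risk at least $96^{-2}/2$.

For general $\omega$, multiply the capacity, curves and demands by $\omega$. All stocks are then at most $\omega$, so (3) holds. The risk is multiplied by $\omega^2$. ∎

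### A.5 Proof of Proposition 2

For switchbacks, use two independent fair bits in each period. One sets the upgraded demands to $1/2$ or $5/8$, and the other sets the unchanged demands to $3/8$ or $1/2$. Each bit moves that period's effect by $1/16$, and each global assignment hides one bit. The proof of Lemma 3(b), restricted to these two assignments, gives $1/(1024T)$.

Under IR or PR, Hoeffding's inequality and a union bound apply. With probability at least $1-Te^{-Np^2/4}$, every period treats at least a fraction $p/2$ of the upgraded items. On this event, unchanged items never hold more than $1/2-p/16$.

Setting all their demands to $1/2-p/16$ or to $1/2$ then gives the same data. The two GTEs differ by $p/32$. Apply Lemma 3(a). ∎

## Appendix B. Proofs for Section 4.2

Fix a period. Let $z_n=1$ if item $n$ receives the arm with the higher target at $\underline\lambda$, with ties broken in a fixed way. Define the *load* $\ell=\sum_n\delta_nz_n$, and put $\Lambda=\sum_n\delta_n$. The loads of the two global assignments sum to $\Lambda$.

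The total request at $\underline\lambda$ is $B-\sigma+\ell$, so the multiplier removes exactly $(\ell-\sigma)^+$ units. By Assumption 2, item $n$ bears a share between $\rho_n/\kappa$ and $\kappa\rho_n$. Thus
$$
\frac{\rho_n}\kappa(\ell-\sigma)^+\le\underline S_n+\delta_nz_n-S_n\le\kappa\rho_n(\ell-\sigma)^+.\tag{7}
$$

Let $\varepsilon_n=1$ if global treatment stocks item $n$ at $U_n$, and $\varepsilon_n=-1$ otherwise. Up to the known holding-cost term, the period's effect is
$$
\tau=\sum_n\varepsilon_n\big(F_n(U_n)-F_n(L_n)\big).
$$
The function $H$ is convex and nondecreasing, with $H(0)=0$. Its definition and the Cauchy–Schwarz inequality give
$$
H(x)\le x/N,\qquad\Gamma^2\le\Lambda/N\le1.\tag{8}
$$

### B.1 Proof of Theorem 3(a)

*Step 1: The design.* Let $x$ minimize $f(x)=H(x)^2+\Gamma^2/(\sigma+x)$ over $[2\kappa,2\kappa N]$. By (8), moving a point below this interval to its left end raises $f$ by at most $4\kappa^2/N^2$. Moving a point above it to its right end raises $f$ by at most $1/N$. Hence
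$$
f(x)\le\Psi+4\kappa^2/N.\tag{9}
$$

Put $x_j=2^{-j}x$, and now let $J$ be the index with $x_J\in[2\kappa,4\kappa)$. Then $2^J\le N$. For $j=0,\dots,J$, define
$$
K_j=\sigma+\frac{x_j}\kappa\ge2,\qquad
\nu_n=\rho_n+\frac{M_ng_n\sqrt{\delta_n}}{N\Gamma},\qquad
\pi_{n,j}=\min\Big\{1,\frac{K_j\nu_n}{4\delta_n}\Big\}.
$$
The second term of $\nu_n$ is omitted if $\Gamma=0$, and $\pi_{n,j}=1$ if $\delta_n=0$. Note that $\sum_n\nu_n\le2$.

With probability $p_*=1/(2N)$, use a global assignment chosen by a fair coin. Otherwise choose level $j$ with conditional probability $p_j\propto2^{-3j/2}$, so that $\frac122^{-3j/2}\le p_j\le2^{-3j/2}$. Then draw $\mathbf z$ by Lemma 2, with probabilities $\pi_{n,j}$ and weights $\delta_n$.

The load at level $j$ is at most $K_j/2+1\le K_j$. By (7),
$$
S_n\ge\underline S_n+\delta_nz_n-\rho_nx_j.\tag{10}
$$

*Step 2: The estimator.* Let $u_{n,-1}$ be the projection of $\underline S_n-\rho_nx$ onto $[L_n,U_n]$. For $j\ge0$, let $u_{n,j}$ be the projection of $\bar S_n-\rho_nx_j$. The points
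$$
L_n\le u_{n,-1}\le u_{n,0}\le\dots\le u_{n,J}\le U_n
$$
cut $[L_n,U_n]$ into pieces. Denote the successive increments of $\varepsilon_nF_n$ on these pieces by
$$
\phi_{n,-1},\ \phi_{n,0},\ \dots,\ \phi_{n,J},\ \phi_{n,*}.
$$
Their sum over all pieces and items is $\tau$.

By (10), at level $j$ every $\phi_{n,-1}$ is known. If $z_n=1$, then $\phi_{n,0}$ and $\phi_{n,j}$ are also known. Indeed, each of these pieces either has length zero or lies below the realized stock.

At level $j$, report $X=Z/(1-p_*)$, where
$$
Z=\sum_n\phi_{n,-1}+Z'+Z'',\qquad
Z'=\sum_n\frac{z_n\phi_{n,0}}{\pi_{n,j}},\qquad
Z''=\frac{1\{j\ge1\}}{p_j}\sum_n\frac{z_n\phi_{n,j}}{\pi_{n,j}}.
$$
Under a global assignment, report $X=(2/p_*)\sum_{n:S_n=U_n}\phi_{n,*}$. An item with $L_n<U_n$ is stocked at $U_n$ by exactly one global assignment. Hence $\mathbb EX=\tau$.

*Step 3: The variance of $Z'$.* The piece belonging to $\phi_{n,0}$ has length at most $g_n+\min\{1,\rho_nx\}$. Therefore $\phi_{n,0}^2\le2(M_n^2g_n^2+\rho_nx)/N^2$. Also, $1/\pi_{n,j}-1\le4\delta_n/(K_j\nu_n)$.

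The two parts of $\nu_n$ give
$$
\sum_n\frac{M_n^2g_n^2\delta_n}{\nu_n}\le N^2\Gamma^2,\qquad\sum_n\frac{\rho_n\delta_n}{\nu_n}\le N.
$$
Since $K_j\ge2^{-j}(\sigma+x)/\kappa$, Lemma 2 yields
$$
\operatorname{Var}(Z'\mid j)\le\frac{16}{K_j}\Big(\Gamma^2+\frac xN\Big)\le16\kappa\,2^j\Big(\frac{\Gamma^2}{\sigma+x}+\frac1N\Big).
$$
The conditional mean of $Z'$ does not depend on $j$, and $\sum_jp_j2^j\le4$. So $\operatorname{Var}Z'\le C\kappa(f(x)+1/N)$.

*Step 4: The remaining terms.* For $j\ge1$, the piece belonging to $\phi_{n,j}$ has length at most $\rho_nx_j$. It lies in $[u_{n,j-1},U_n]$, whose length is at most $(\rho_nx_{j-1}-e_n)^+$. By convexity of $H$,
$$
|\phi_{n,j}|\le\frac{\rho_nx_j}N,\qquad\sum_n|\phi_{n,j}|\le H(x_{j-1})\le2^{1-j}H(x).
$$
The first bound gives $|\phi_{n,j}|(1/\pi_{n,j}-1)\le4\kappa/N$. By Lemma 2 and $2^J\le N$,
$$
\mathbb E(Z'')^2\le\sum_{j=1}^J\frac1{p_j}\Big(4^{1-j}H(x)^2+\frac{8\kappa}N\,2^{1-j}H(x)\Big)
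\le CH(x)^2+\frac{C\kappa H(x)}{\sqrt N}.
$$
The right side is at most $C\kappa(f(x)+1/N)$.

Since $|\mathbb EZ|\le1$, the part of $X$ coming from levels $0,\dots,J$ has variance at most $2\operatorname{Var}Z+1/N$. Finally, $\sum_n|\phi_{n,*}|\le H(x_J)\le4\kappa/N$. So the part coming from global assignments has second moment at most $64\kappa^2/N$.

With (9), we obtain $\operatorname{Var}X\le C_\kappa(\Psi+1/N)$. Add the known holding-cost term and average over the independently randomized periods. ∎

### B.2 Proof of Theorem 3(b)

By Lemma 3(b), it suffices to find a one-period prior under which every assignment has Bayes risk at least
$$
\frac\Psi{2048\kappa}-\frac1{8N}.\tag{11}
$$
This quantity is negative if $\Psi<4\kappa/N$, so assume $\Psi\ge4\kappa/N$.

*Step 1: The critical load.* Letting $x\downarrow0$ in (6) shows that $\Gamma>0$ and $\sigma\Psi\le\Gamma^2$. Put $K=2\Gamma^2/\Psi$ and $y=K-\sigma>0$. Evaluating (6) at $y$ and using (8), we get
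$$
H(y)^2\ge\frac\Psi2,\qquad K\ge y\ge NH(y)\ge1,\qquad\sigma+\kappa y\le\kappa K\le\frac\Lambda2 .
$$

Call an assignment *heavy* if $\ell\ge\sigma+\kappa y$, and *light* otherwise. By (7), a heavy assignment has $S_n\le\bar S_n-\rho_ny$ for every $n$. One of the two global assignments has load at least $\Lambda/2$ and is therefore heavy. Consequently,
$$
L_n\le\bar S_n-\rho_ny\quad\text{for all }n.\tag{12}
$$

*Step 2: A prior against heavy assignments.* Split the items by the sign $\varepsilon_n$, and choose a class that contributes at least half of $H(y)$. Use two equally likely demand vectors. In the first, $D_n=U_n$ for all $n$. In the second, each item of the chosen class instead has
$$
D_n=\min\{U_n,\bar S_n-\rho_ny\}=U_n-(\rho_ny-e_n)^+ .
$$

By (12), all demands lie in $[L_n,U_n]$ and are admissible. The two values of $\tau$ differ by at least $H(y)/2$. Under a heavy assignment, every item whose demand differs between the two vectors sells out in both. The data are identical, so the Bayes risk is at least $H(y)^2/16\ge\Psi/32$.

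*Step 3: A prior against light assignments.* Now choose a sign class that contributes at least half of $\Gamma$. Let $\eta=(32\kappa K)^{-1/2}\le1/4$, and draw a fair sign $\theta$. Given $\theta$, independently for each item of this class, set
$$
D_n=\begin{cases}U_n&\text{with probability }\frac12+\theta\eta\sqrt{\delta_n},\\ U_n-g_n&\text{otherwise.}\end{cases}
$$
All other items have $D_n=U_n$. Again every demand lies in $[L_n,U_n]$.

If $g_n>0$ and $z_n=0$, then $S_n\le\underline S_n\le U_n-g_n$, so the item sells out. Only items with $z_n=1$ can therefore carry information about $\theta$.

For $0\le u\le1/4$, the Kullback–Leibler divergence between Bernoulli laws with means $1/2\pm u$ is at most $16u^2$. Under a light assignment, the divergence between the two data laws is thus at most
$$
16\eta^2\ell\le16\eta^2\kappa K=\tfrac12 .
$$
By Pinsker's inequality, their overlap is at least $1/2$.

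The two values of $\mathbb E[\tau\mid\theta]$ differ by at least $\eta\Gamma$. By Lemma 3(a), every estimator $\hat\tau$ satisfies
$$
\mathbb E\big(\hat\tau-\mathbb E[\tau\mid\theta]\big)^2\ge\frac{\eta^2\Gamma^2}8=\frac\Psi{512\kappa}.
$$
Conditional independence gives $\operatorname{Var}(\tau\mid\theta)\le1/(4N)$. Using $(a-b)^2\ge a^2/2-b^2$, we conclude that
$$
\mathbb E(\hat\tau-\tau)^2\ge\frac\Psi{1024\kappa}-\frac1{4N}.
$$

*Step 4: Mixing.* Take the equal mixture of the two priors. Its Bayes risk is at least half that of either component. Every assignment is heavy or light, so (11) follows. ∎

### B.3 Proof of Corollary 1

If $\Lambda=0$, then $\Psi=0$. Otherwise, by (8), it suffices to find $x\ge0$ with $H(x)=0$ and $\sigma+x\ge\Lambda/(\kappa\chi)$. The value $x=0$ is treated as a limit in (6).

(a) Global control gives stock $\underline S_n$, and global treatment gives $\bar S_n-\rho_n(\Lambda-\sigma)^+$. Hence $e_n=\min\{\delta_n,\rho_n(\Lambda-\sigma)^+\}$. The ratio condition gives $\delta_n\ge\rho_n\Lambda/\chi$. Take $x=\min\{\Lambda/\chi,(\Lambda-\sigma)^+\}$.

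(b) Both global assignments have load at least $\Lambda/\chi$. By (7), $e_n\ge\rho_n(\Lambda/\chi-\sigma)^+/\kappa$. Take $x=(\Lambda/\chi-\sigma)^+/\kappa$. ∎
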